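# Kashin's Theorem Meets Universality: Compressed Sensing in Many Bases at Once

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine what it costs for one $n\times N$ measurement matrix to serve $M$ prescribed orthonormal bases. For $0<p<2$ and the worst choice of bases, the Euclidean Gelfand width of the $\ell_p$ ball is multiplied by $M^{1/n}$, up to constants depending on $p$, until it reaches order one. If the decoder is not told the basis, the noiseless minimax error is likewise multiplied by $M^{2/n}$. Gaussian matrices attain these orders for every such $p$. Bernoulli and other i.i.d. subgaussian matrices attain them for $p\ge1$, but for $p<1$ and suitable $N$ and $M$ no $\{0,\pm1\}$ matrix does. We also find the largest sparsity that the best matrix can guarantee for $\ell_1$ minimization in $M$ arbitrary bases. It is asymptotic to $M^{-2/n}\,n/(2e\log(N/n))$, provided that this quantity and $N/n$ tend to infinity and $M$ grows at least exponentially in $n$.

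## 1 Introduction

A random measurement matrix for *Compressed Sensing* (CS) can be drawn without knowing the basis in which the signal is sparse. Baraniuk, Davenport, DeVore, and Wakin [1] derived this *universality* from the concentration inequality behind the Johnson-Lindenstrauss lemma. They observed that one random $n\times N$ matrix has the *Restricted Isometry Property* (RIP) in exponentially many fixed bases at once.

We ask how many bases one matrix can really serve, and how its performance declines as bases are added. For the RIP, exponentially many is the limit. For widths and for noiseless recovery it is not. When $N=2n$, for example, we shall see that a Bernoulli matrix recovers all $c\sqrt n$-sparse vectors in $n^{n/4}$ prescribed bases with high probability.

Our first goal is to extend the width theorems of Kashin, Garnaev, and Gluskin to $M$ bases. We obtain matching upper and lower bounds for all $n<N$, all $M$, and all $0<p<2$, with constants depending only on $p$ (Theorem 6.4). The lower bounds apply even when the matrix is designed after the bases are known.

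Our second goal is to decide whether the discrete matrices of [1] are as universal as Gaussian ones. In terms of the order of these widths, they are precisely when $p\ge1$ (Theorems 6.2 and 6.5). A direct union bound cannot show this, since a Bernoulli matrix already fails in the canonical basis with probability at least $2^{-n}$. We prove that once a single exceptional event is removed, the remaining failure probabilities are superexponentially small.

Our third goal is an exact constant. In the regime stated in the abstract, we determine the optimal sparsity for $\ell_1$ recovery up to a factor $1+o(1)$, and show that Gaussian matrices attain it (Theorem 7.2).

Sections 2 and 3 formulate the problem for widths and for CS, and Section 4 collects facts about random matrices. Section 5 proves the main probabilistic inequality. Section 6 treats widths, and Section 7 the sharp constant. We close in Section 8 with some remaining questions.

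## 2 $n$-widths

Let $B_p$ be the unit ball of $\ell_p^N$, and write $\|\cdot\|$ for the Euclidean norm. Throughout, $1\le n<N$ and
$$L:=\log(eN/n).$$
For a bounded set $K\subset\mathbb R^N$ containing $0$ and an $n\times N$ matrix $\Phi$, put
$$\operatorname{rad}(K,\Phi):=\sup\{\|x\|:\ x\in K,\ \Phi x=0\},\qquad d^n(K):=\inf_\Phi\operatorname{rad}(K,\Phi). \tag{2.1}$$
The second quantity is the *Gelfand width* of $K$ in $\ell_2^N$. Define
$$r:=\begin{cases}(L/n)^{1/p-1/2},&0<p\le1,\\ N^{1-1/p}\,n^{-1/2},&1<p<2.\end{cases} \tag{2.2}$$
With constants depending only on $p$,
$$d^n(B_p)\asymp\min\{1,r\}. \tag{2.3}$$
This is due to Kashin [12], Garnaev and Gluskin [7], and Gluskin [8] for $p\ge1$. For $p<1$, see Foucart, Pajor, Rauhut, and Ullrich [4].

We identify an orthonormal basis with the orthogonal matrix having its vectors as columns. For a list $\boldsymbol\Psi=(\Psi_1,\dots,\Psi_M)$ of bases, our signal class is
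$$K_p(\boldsymbol\Psi):=\Psi_1B_p\cup\dots\cup\Psi_MB_p. \tag{2.4}$$
Its width measures how well one subspace can cut all $M$ rotated balls.

## 3 Compressed Sensing in several bases

The error of the best decoder $\Delta:\mathbb R^n\to\mathbb R^N$, and that of the best encoder-decoder pair, are
$$E(K,\Phi):=\inf_\Delta\sup_{x\in K}\|x-\Delta(\Phi x)\|,\qquad E_{n,N}(K):=\inf_\Phi E(K,\Phi).$$
A decoder cannot separate two signals with the same measurements, and it can always return some consistent signal. Hence
$$\tfrac12\operatorname{rad}(K-K,\Phi)\le E(K,\Phi)\le\operatorname{rad}(K-K,\Phi). \tag{3.1}$$
In particular, $E_{n,N}(K)\ge d^n(K)$ when $K=-K$.

Now let $K=K_p(\boldsymbol\Psi)$. Applying (3.1) to each $\Psi_jB_p$ shows that $d^n(K)$ is, up to constants, the optimal error when the decoder is told the basis. The quantity $E_{n,N}(K)$ is the optimal error when it is not told.

We say that $\Phi$ *recovers $k$-sparse vectors in $\Psi$* if every $k$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $\Phi\Psi z=\Phi\Psi x$. This is equivalent to the null space property [5, Chapter 4]:
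$$\|x_S\|_1<\|x_{S^c}\|_1\quad\text{whenever } 0\ne x\in\ker\Phi\Psi \text{ and } \#S\le k. \tag{3.2}$$
Let $k^*(n,N,M)$ be the largest $k$ such that, for every list of $M$ bases, some $n\times N$ matrix recovers $k$-sparse vectors in all of them. For one basis, Donoho and Tanner [3] showed that Gaussian matrices reach $k\sim n/(2e\log(N/n))$ when $N/n\to\infty$ and $N$ is subexponential in $n$.

A matrix $A$ has the RIP of order $k$ with constant $\delta\in(0,1)$ if $|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $k$-sparse $x$. The RIP bounds for several bases [1] and for unions of subspaces [2] require $\log M\le Cn$, and this restriction is unavoidable. Take an $\epsilon$-net of the unit sphere of $\mathbb R^{n+1}\subset\mathbb R^N$, with $\epsilon=\sqrt{1-\delta}/4$, and complete each net point to a basis. A matrix with the RIP of order one in these at most $(3/\epsilon)^{n+1}$ bases has norm at most $2$ on $\mathbb R^{n+1}$. It also annihilates a unit vector there. Some net point $q$ then has $\|\Phi q\|\le2\epsilon<\sqrt{1-\delta}$, a contradiction.

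## 4 Random matrices

We call $\Phi$ *subgaussian* if the entries of $\sqrt n\,\Phi$ are independent copies of a variable $\xi$ with
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad\mathbb Ee^{\lambda\xi}\le e^{\kappa\lambda^2}\quad(\lambda\in\mathbb R). \tag{4.1}$$
This includes the Gaussian, Bernoulli, and three-valued distributions of [1]. Constants $c,C>0$ may change from line to line. They depend only on $p$ and $\kappa$, when these are present.

There is $c_0>0$ for which the event
$$\mathcal E:=\{\Phi\text{ has the RIP of order }\lfloor c_0n/L\rfloor\text{ with constant }1/2\} \tag{4.2}$$
has probability at least $1-2e^{-cn}$; see [1] and [5, Chapter 9]. This event refers only to the canonical basis.

The *Gaussian width* of $T\subset\mathbb R^N$ is $w(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian. For finite $T$, Talagrand's majorizing measure theorem [21] provides sets $T_l\subset T$ such that
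$$\#T_l\le2^{2^l},\qquad\sup_{x\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(x,T_l)\le Cw(T). \tag{4.3}$$

We also need two facts about Gaussian polytopes. Inclusions like the first go back to Gluskin [9], and the second rests on a known volume formula; see [11]. We include proofs because the constants matter.

**Lemma 4.1** *Let $0<\eta<1$ and $m\ge C(\eta)n$. With probability at least $0.9$, the convex hull of $m$ independent standard Gaussian vectors in $\mathbb R^n$ contains the centered ball of radius $h=(1-\eta)\sqrt{2\log(m/n)}$.*

**Proof:** For $m/n$ large, each half-space $\{y:\langle y,v\rangle\ge h\}$ with $\|v\|=1$ has Gaussian measure at least $\alpha=(n/m)^{1-\eta}$. By the $\epsilon$-net theorem [10], a sample of size at least $C(n/\alpha)\log(2/\alpha)$ meets all half-spaces of measure at least $\alpha$, with probability at least $0.9$. Our $m$ exceeds this size. The support function of the hull is therefore at least $h$ in every direction. □

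**Lemma 4.2** *Let $g_0,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$, where $2\le d\le N$. Put $P=\operatorname{conv}(\pm g_1,\dots,\pm g_N)$ and $R=\sqrt{2\log(eN/d)}+3$. Then, for every $k>0$,*
$$\Pr(g_0\in\sqrt k\,P)\le\Pr(\|g_0\|^2\le kR^2).$$

**Proof:** Let $\omega_d$ be the volume of the unit ball. The simplex $\operatorname{conv}(0,g_1,\dots,g_d)$ has expected volume $\omega_d(2\pi)^{-d/2}$. The mean of $g_1,\dots,g_d$ is independent of their differences. Hence the distance $h$ from $0$ to their affine hull has the law of $|\mathcal N(0,1/d)|$ and is independent of the area of the base. After weighting by the volume of the simplex, $h$ has density $d\cdot h\,e^{-dh^2/2}$.

Let $f$ and $F$ be the density and distribution function of $|\mathcal N(0,1)|$. Given $g_1,\dots,g_d$, these points form a facet of $P$ with probability $F(h)^{N-d}$. Summing over the $2^d\binom Nd$ possible facets gives
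$$\mathbb E\operatorname{vol}P=\omega_d\,d\binom Nd\int_0^\infty h\,f(h)^dF(h)^{N-d}\,\mathrm dh\le\omega_d\,\mathbb E(H+1)^d.$$
Here $H$ is the $d$-th largest of $N$ independent copies of $|\mathcal N(0,1)|$, and we used $f(h)\le(h+1)(1-F(h))$. For $s\ge0$,
$$\Pr(H>R-3+s)\le\binom Nd e^{-d(R-3+s)^2/2}\le e^{-ds^2/2}.$$
Thus $(H-R+3)_+$ has $L_d$ norm at most $2$, and $\mathbb E\operatorname{vol}P\le\omega_dR^d$.

The function $y\mapsto\Pr(y\in\sqrt kP)$ takes values in $[0,1]$ and has Lebesgue integral at most $\omega_d(\sqrt kR)^d$. Among such functions, the indicator of the centered ball of radius $\sqrt kR$ has the largest Gaussian integral. □

## 5 A small-ball inequality via the RIP

Gordon's escape theorem, in the subgaussian form of Mendelson, Pajor, and Tomczak-Jaegermann [18], says that $\ker\Phi$ misses a subset $T$ of the sphere with $w(T)\le c\sqrt n$, except with probability $2e^{-cn}$. We need a bound that keeps improving as $w(T)/\sqrt n$ decreases. Related bounds are known for rotation-invariant subspaces; see [15], and [17] for convex cones.

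For Bernoulli matrices no such bound holds outright, since $e_1-e_2\in\ker\Phi$ with probability $2^{-n}$. We show that it does hold on $\mathcal E$, down to the scale $\sqrt{L/n}$. As in work on invertibility [14, 19], we separate large coordinates from small ones and apply the Berry-Esseen theorem to the latter. We carry an exponential weight through the argument to avoid losing a logarithm.

**Lemma 5.1** *Let $X\in\mathbb R^N$ have independent coordinates satisfying (4.1). Let $\theta>0$, $\|z\|_\infty\le\theta$, and $\sigma=\max\{\|z\|,\theta\}$. For all $a\in\mathbb R^N$ and $b\in\mathbb R$,*
$$\mathbb E\exp\Big(\langle X,a\rangle-\frac{(\langle X,z\rangle+b)^2}{\theta^2}\Big)\le\frac{C\theta}{\sigma}\exp\Big(C\|a\|^2-\frac{cb^2}{\sigma^2}\Big). \tag{5.1}$$

**Proof:** Write $Y=\langle X,z\rangle+b$. We first show that
$$\mathbb E\,e^{\langle X,a\rangle-Y^2/(2\theta^2)}\le(C\theta/\sigma)\,e^{C\|a\|^2}. \tag{5.2}$$
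The left side is at most $e^{\kappa\|a\|^2}$. This suffices if $\sigma=\theta$. It also suffices if $\theta^2\|a\|^2\ge\sigma^2/2$, since then $\sigma/\theta\le\sqrt2\,e^{\|a\|^2}$.

In the remaining case, let $J=\{i:|a_i|\le1\}$. At most $\|a\|^2$ indices lie outside $J$, so $\|z_J\|^2\ge\sigma^2/2$. Pass to the probability measure with density proportional to $e^{\langle X,a\rangle}$. The coordinates remain independent. For $i\in J$, the third absolute central moment of $X_i$ is at most $C$. With $\xi'$ an independent copy of $\xi$, its variance is
$$\frac{\mathbb E\big[\tfrac12(\xi-\xi')^2e^{a_i(\xi+\xi')}\big]}{(\mathbb Ee^{a_i\xi})^2}\ge e^{a_i\mathbb E\xi^3-2\kappa}\ge c,$$
by Jensen's inequality for the weight $\frac12(\xi-\xi')^2$.

Condition on the coordinates outside $J$. Since $\sum_{i\in J}|z_i|^3\le\theta\|z_J\|^2$, the Berry-Esseen theorem shows that $Y$ lies in any given interval of length $\theta$ with probability at most $C\theta/\sigma$. Summing over consecutive intervals bounds the new expectation of $e^{-Y^2/(2\theta^2)}$ by $C\theta/\sigma$. Multiplying by the normalizing constant proves (5.2).

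Finally, $-Y^2/(2\theta^2)\le-\lambda Y+\lambda^2\theta^2/2$ for every real $\lambda$. Applying (5.2) with $a-\lambda z$ bounds the left side of (5.1) by
$$(C\theta/\sigma)\exp\big(C\|a\|^2+C\lambda^2\sigma^2-\lambda b\big).$$
We conclude by optimizing in $\lambda$. □

**Lemma 5.2** *Let $\Phi$ be subgaussian, let $x,y$ be unit vectors, and let $t\ge0$ and $\theta\ge\sqrt{L/n}$. Then*
$$\Pr\big(\mathcal E,\ \|\Phi x\|\le\theta,\ \|\Phi y\|\ge t\big)\le(C\theta)^ne^{-cnt^2}. \tag{5.3}$$
*For Gaussian $\Phi$, this holds for every $\theta>0$ and without $\mathcal E$.*

**Proof:** Enlarging $\theta$ by a constant factor, we may assume $\theta^{-2}\le c_0n/L$. The set $H=\{i:|x_i|>\theta\}$ has at most $\theta^{-2}$ elements. Put $z=x_{H^c}$, $y'=y_{H^c}$, and $\sigma=\max\{\|z\|,\theta\}$.

Condition on the columns indexed by $H$. We may assume that
$$\|\Phi x_H\|^2\ge\tfrac12\|x_H\|^2\ge\tfrac12(1-\sigma^2),\qquad\|\Phi y_H\|\le2,$$
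since otherwise $\mathcal E$ fails. Let $X_i$ be the rows of $\sqrt n\,\Phi$, and let $b=\sqrt n\,\Phi x_H$. Then
$$\mathbf 1_{\{\|\Phi x\|\le\theta\}}\le e^n\prod_{i=1}^n\exp\big(-(\langle X_i,z\rangle+b_i)^2/\theta^2\big).$$
For a unit vector $v\in\mathbb R^n$ and $\lambda\ge0$, apply Lemma 5.1 to row $i$ with $a=\lambda v_iy'$. We obtain
$$\mathbb E\Big[\mathbf 1_{\{\|\Phi x\|\le\theta\}}e^{\lambda\sqrt n\langle v,\Phi y'\rangle}\Big]\le\Big(\frac{C\theta}\sigma\,e^{-c(\sigma^{-2}-1)}\Big)^ne^{C\lambda^2}\le(C\theta)^ne^{C\lambda^2}. \tag{5.4}$$
The last step uses that $\sigma^{-1}e^{-c/\sigma^2}$ is bounded on $(0,\infty)$.

Fix a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. If $\|\Phi y\|\ge t$, some net point satisfies $\langle v,\Phi y'\rangle\ge(t-2)_+/2$. Markov's inequality in (5.4), optimized in $\lambda$, gives the bound $(C\theta)^n\exp(-cn(t-2)_+^2)$. Since $(t-2)_+^2\ge t^2/2-4$, this proves (5.3).

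Now let $\Phi$ be Gaussian. For $\theta>1$, the usual tail bound for $\|\Phi y\|$ suffices. For $\theta\le1$, put $y'=y-\langle x,y\rangle x$. The event implies $\|\Phi y'\|\ge t-1$, the vector $\Phi y'$ is independent of $\Phi x$, and $\Pr(\|\Phi x\|\le\theta)\le(\sqrt e\,\theta)^n$. Multiplying the two probabilities completes the proof. □

**Theorem 5.3** *Let $\Phi$ be subgaussian, let $T$ be a nonempty subset of the unit sphere of $\mathbb R^N$, and suppose $\theta\ge\max\{w(T),\sqrt L\}/\sqrt n$. Then*
$$\Pr\Big(\mathcal E,\ \inf_{x\in T}\|\Phi x\|<\theta\Big)\le(C\theta)^n. \tag{5.5}$$
*For Gaussian $\Phi$, this holds without $\mathcal E$ for every positive $\theta\ge w(T)/\sqrt n$.*

**Proof:** By exhausting a countable dense subset, we may assume $T$ is finite. Take $T_l$ as in (4.3), with $T_l=T$ for large $l$, and let $\pi_lx$ be a point of $T_l$ nearest to $x$. Choose $l_0$ with $n\le2^{l_0}<2n$, so that $\#T_{l_0}\le4^n$. Let $U\ge0$ be the smallest number such that
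$$\|\Phi y\|\le U\sqrt{2^l/n}\,\|y\|\quad\text{for all }l>l_0\text{ and }y\in T_l-T_{l-1}.$$
Summing along the chain and using (4.3), we find $\|\Phi(x-\pi_{l_0}x)\|\le C\theta U$ for all $x\in T$. On the event in (5.5), some $x_0\in T_{l_0}$ therefore satisfies $\|\Phi x_0\|\le C\theta\max\{U,1\}$.

Let $u_0$ be a large constant. By Lemma 5.2 with $t=0$, the part of the event where $U\le u_0$ has probability at most $(Cu_0\theta)^n$. For $u=2^iu_0$ with $i\ge0$, the part where $u<U\le2u$ has probability at most
$$4^n\sum_{l>l_0}2^{2^{l+1}}(Cu\theta)^ne^{-cu^22^l}\le\big(4C\theta\,u\,e^{-cu^2/2}\big)^n\le(4C\theta/u)^n.$$
Summing over $i$ proves the theorem. □

Since $\mathcal E$ does not depend on $T$, we can sum (5.5) over superexponentially many sets while paying for the failure of $\mathcal E$ only once.

## 6 Widths via the small-ball inequality

We begin with the upper bounds.

**Lemma 6.1** *If $0<p<2$ and $r\le1$, then $B_p$ is covered by at most $C^n$ sets of Gaussian width at most $Cr\sqrt n$.*

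**Proof:** For $p>1$ one set suffices, since $w(B_p)=\mathbb E\|g\|_{p/(p-1)}\le CN^{1-1/p}$.

For $p\le1$ we have $L\le n$. Put $s=\lceil n/L\rceil$, $h=s^{-1/p}$, and $\lambda=\log(eN/s)$, so that $s\lambda\le4n$. Round each coordinate of $x\in B_p$ toward zero to a multiple of $h$. This writes $x=hy+z$, where
$$y\in\mathbb Z^N,\qquad\sum_i|y_i|^p\le s,\qquad\|z\|_\infty\le h,\qquad\|z\|_1\le h^{1-p}=sh.$$
The number of possible $y$ is at most
$$e^{\lambda s}\Big(\sum_{j\in\mathbb Z}e^{-\lambda|j|^p}\Big)^N\le\exp(\lambda s+CNe^{-\lambda})\le C^n.$$
The remainder $z$ lies in the convex hull of the vectors with $s$ entries $\pm h$ and all other entries zero. This hull has Gaussian width at most $h\sqrt s\,\sqrt{2s\log(2eN/s)}\le Cr\sqrt n$. □

**Theorem 6.2** *Fix any $M$ orthonormal bases and let $K=K_p(\boldsymbol\Psi)$. Suppose that $\Phi$ is Gaussian and $0<p<2$, or that $\Phi$ is subgaussian and $1\le p<2$. With probability at least $1-4e^{-cn}$,*
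$$\operatorname{rad}(K,\Phi)\le C\min\{1,M^{1/n}r\},\qquad E(K,\Phi)\le C\min\{1,M^{2/n}r\}. \tag{6.1}$$

**Proof:** Put $D_1=K$ and $D_2=K-K$. By (3.1), it suffices to bound $\operatorname{rad}(D_\nu,\Phi)$ for $\nu=1,2$. Let $\rho=AM^{\nu/n}r$, where $A\ge1$ is a large constant. If $\rho\ge1$, the trivial bound $2$ suffices, so assume $\rho<1$.

Gaussian width is invariant under rotations and additive under sums of sets. By Lemma 6.1, the intersection of $\rho^{-1}D_\nu$ with the unit sphere is a union of at most $M^\nu C^n$ sets of width at most $\theta\sqrt n$. Here $\theta=C'r/\rho$, and $C'$ does not depend on $A$. For $p\ge1$ we can take $C'$ so large that $\theta\ge C'r\ge\sqrt{L/n}$.

By Theorem 5.3, the probability that $\mathcal E$ holds and $\ker\Phi$ meets one of these sets is at most
$$M^\nu(C\theta)^n=(CC'/A)^n\le e^{-n}$$
for large $A$. If the kernel meets none of them, then $\operatorname{rad}(D_\nu,\Phi)\le\rho$, because $D_\nu$ is star-shaped about $0$. □

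For $p=1$, we can combine (6.1) with (3.2) and $\|x_S\|_1\le\sqrt k\|x\|$. This shows that, with the same probability, a subgaussian matrix recovers $k$-sparse vectors in all $M$ bases whenever
$$k\le c\,M^{-2/n}\,n/L. \tag{6.2}$$

For the lower bounds, we turn a property of a random kernel into a property of every kernel. The device of testing a net of matrices against random data was used by Larsen and Nelson [13] for linear Johnson-Lindenstrauss maps.

**Lemma 6.3** *Let $\mathcal V$ be a Borel family of subspaces that contains the kernel of an $n\times N$ Gaussian matrix with probability $q$. If $0<\epsilon<1$ and $Mq>nN\log(3/\epsilon)$, there are bases $\Psi_1,\dots,\Psi_M$ with the following property. For every $n\times N$ matrix $\Phi$, there are $j$ and $V\in\mathcal V$ such that*
$$\operatorname{dist}(\Psi_jx,\ker\Phi)\le\epsilon\|x\|\quad\text{for all }x\in V.$$

**Proof:** By enlarging the row space, it suffices to treat matrices with orthonormal rows. This set has an $\epsilon$-net in operator norm with at most $(3/\epsilon)^{nN}$ members. Draw the $\Psi_j$ independently from Haar measure. For each net member $\Phi_0$, the subspaces $\ker\Phi_0\Psi_j$ are independent and distributed like a Gaussian kernel. None of them lies in $\mathcal V$ with probability at most $e^{-Mq}$. Hence some choice of bases works for the entire net. If $\Phi$ is within $\epsilon$ of $\Phi_0$ and $x\in\ker\Phi_0\Psi_j$, then $\operatorname{dist}(\Psi_jx,\ker\Phi)=\|\Phi\Psi_jx\|\le\epsilon\|x\|$. □

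**Theorem 6.4** *For $0<p<2$, $1\le n<N$, and $M\ge1$,*
$$\sup_{\boldsymbol\Psi}d^n(K_p(\boldsymbol\Psi))\asymp\min\{1,M^{1/n}r\},\qquad\sup_{\boldsymbol\Psi}E_{n,N}(K_p(\boldsymbol\Psi))\asymp\min\{1,M^{2/n}r\}. \tag{6.3}$$
*The suprema are over lists of $M$ orthonormal bases, and the constants depend only on $p$.*

**Proof:** In the Gaussian case, the proof of Theorem 6.2 does not need $\mathcal E$ and succeeds with probability at least $1-2e^{-n}>0$. This gives the upper bounds. For the lower bounds, (2.3) allows us to assume $r\le1/2$. Then $\log N\le Cn$.

*Step 1.* We construct at most $C^n$ bases such that, for every $\Phi$, one of them, say $\Psi$, has the following property. Let $F$ be the span of its first $n+1$ vectors, and let $P_F$ be the orthogonal projection onto $F$. For every $y\in F$ there is $z\in\mathbb R^N$ with
$$\Phi z=\Phi y,\qquad\|P_Fz\|\le\|y\|,\qquad\|(\Psi')^tz\|_p\le C\|y\|/r, \tag{6.4}$$
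where $\Psi'$ is any orthonormal basis obtained from $\Psi$ by changing the basis of $F$.

Let $C_0$ be a large constant. If $N\le C_0n$, then $r\le Cn^{1/2-1/p}$, and we can take $\Psi=I$ and $z=y$.

Suppose $N>C_0n$. Let $[G_1\ G_2]$ be an $n\times N$ matrix of standard Gaussians, where $G_1$ has $n+1$ columns. We claim that, with probability at least $0.8$,
$$\text{every }b\in\mathbb R^n\text{ with }\|b\|\le\sqrt n\text{ equals }G_2z\text{ for some }z\text{ with }\|z\|_p\le C/r. \tag{6.5}$$
This is the known quotient property (see [20] for $p<1$), and it can be checked as follows.

- For $p=1$, it follows from Lemma 4.1.
- For $p>1$, the smallest singular value of $G_2$ is at least $\sqrt N/2$ with probability at least $0.9$. The solution of least Euclidean norm then has $\|z\|_p\le2N^{1/p-1/2}\sqrt{n/N}=2/r$.
- For $p<1$, start from a solution with $\ell_1$ norm at most $C\sqrt{n/L}$. All columns have norm at most $C\sqrt n$ with probability at least $0.9$. Sampling $s=\lceil C'n/L\rceil$ of them, by Maurey's method, gives an $s$-sparse $z_1$ with $\|z_1\|_1\le C\sqrt{n/L}$ and $\|b-G_2z_1\|\le\sqrt n/2$. Hence $\|z_1\|_p\le s^{1/p-1}\|z_1\|_1\le C/r$. Repeat on the residual and sum the geometric series in $\|\cdot\|_p^p$.

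Also, $G_1$ has norm at most $C\sqrt n$ with probability at least $0.9$. Thus, with probability at least $1/2$, the kernel contains for every $y_0\in\mathbb R^{n+1}$ a vector $y_0-z_0$, where $z_0$ is supported on the remaining coordinates and $\|z_0\|_p\le C\|y_0\|/r$.

Apply Lemma 6.3 to this property with $\epsilon=crN^{-1/p}$. It requires at most $C^n$ bases. For the basis $\Psi$ that it selects and $y=\Psi y_0$, we obtain $\Phi y=\Phi(\Psi z_0+z')$ with $\|z'\|\le N^{-1/p}\|y\|$. Then $z=\Psi z_0+z'$ satisfies (6.4).

*Step 2.* Let $r\le\theta\le1/2$. For each basis from Step 1, take a $1/2$-net of the unit sphere of $F$ with at most $5^{n+1}$ points $v$. Every line through $0$ in $F$ meets one of the $n$-dimensional discs
$$D_v=v+\{w\in F:\ w\perp v,\ \|w\|\le1\}.$$
Choose a $\theta$-net of each disc with at most $(3/\theta)^n$ points. To each such point $a$, attach a basis $\Psi'$ as in (6.4) whose first vector is parallel to $a$. Altogether we use at most $(C_1/\theta)^n$ bases.

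Given $\Phi$, select $\Psi$ by Step 1. Since $\dim F>n$, some disc contains a point $x\in\ker\Phi$. Choose a net point $a$ of that disc with $\|x-a\|\le\theta$, and apply (6.4) to $y=x-a$. Then $a+z\in\ker\Phi$ and $\|a+z\|\ge\|a+P_Fz\|\ge1/2$. In the basis attached to $a$, the $\ell_p$ quasi-norm of $a+z$ is at most $C(1+\theta/r)\le C\theta/r$. Hence $\operatorname{rad}(K,\Phi)\ge cr/\theta$.

*Step 3.* For $E_{n,N}$ we use two smaller nets. Let $a$ range over a $\sqrt\theta$-net of $D_v$, and let $b$ range over a $\theta$-net of the centered ball of radius $\sqrt\theta$ in $F\cap v^\perp$. Attach a basis to each $a$ and each nonzero $b$ as before. This uses at most $(C_1/\sqrt\theta)^n$ bases.

With $x$ as above, choose $a,b$ such that $y=x-a-b$ has norm at most $\theta$, and apply (6.4). The vectors $a+z$ and $-b$ have the same measurements. Their distance is at least $\|a+b\|-\theta\ge1/2$. Each has $\ell_p$ quasi-norm at most $C\theta/r$ in its own basis. By (3.1), $E(K,\Phi)\ge cr/\theta$.

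Finally, take $\theta=\max\{r,(C_1M^{-1/n})^\nu\}$, with $\nu=1$ in Step 2 and $\nu=2$ in Step 3. If $\theta\le1/2$, we have used at most $M$ bases and proved the required bound. Otherwise $M^{\nu/n}\le C$, and (2.3) suffices. □

The factor $M^{2/n}$ has a precedent in Matoušek's distortion bounds for embedding $M$ points in a low-dimensional space [16].

We next show that the restriction $p\ge1$ in Theorem 6.2 cannot be dropped for discrete matrices. The argument is a sampled version of the pigeonhole proof of Siegel's lemma.

**Theorem 6.5** *There is an absolute constant $C$ such that, for all large $n$, with $N=n^2$ and $M=\lceil(Cn)^{n/2}\rceil$, there are $M$ orthonormal bases for which every $n\times N$ matrix $\Phi$ with entries in $\{0,\pm1\}$ annihilates a basis vector. Consequently, for fixed $0<p<1$ and $K=K_p(\boldsymbol\Psi)$, every such matrix has $\operatorname{rad}(K,\Phi)=E(K,\Phi)=1$, whereas*
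$$d^n(K)\le C_p\,n^{1-1/p}(\log n)^{1/p-1/2}\longrightarrow0.$$

**Proof:** Split the coordinates into $n$ blocks of size $n$. Form a random vector $y$ by placing one random sign at one random position in each block. For fixed $\Phi$ we have $\mathbb E\|\Phi y\|^2\le n^2$. With probability at least $1/2$, the integer vector $\Phi y$ therefore lies in the ball of radius $\sqrt2\,n$, which contains at most $(C\sqrt n)^n$ integer points. For an independent copy $y'$, the Cauchy-Schwarz inequality gives
$$\Pr(\Phi y=\Phi y',\ y\ne y')\ge\tfrac14(C\sqrt n)^{-n}-(2n)^{-n}\ge(C'\sqrt n)^{-n}.$$
Draw $\lceil2n^3(C'\sqrt n)^n\rceil$ independent differences $y-y'$. A fixed matrix annihilates none of the nonzero ones with probability at most $e^{-2n^3}$. There are only $3^{n^3}$ matrices, so some draw works for all of them. Normalize each nonzero difference and complete it to a basis. The bound on $d^n(K)$ is (6.3). □

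## 7 The sharp sparsity threshold

We now determine the best constant in (6.2), over all matrices. The positive direction follows the face-counting approach of Donoho and Tanner [3]. The negative direction rests on a second moment estimate showing that this count is exponentially sharp. A related second moment method appears in sparse regression [6].

**Lemma 7.1** *Let $n\ge2$, $0<\lambda\le1/e$, and $m^k\le e^{n/(2e)}$. Arrange $km$ independent standard Gaussian vectors in $\mathbb R^n$ into $k$ groups of size $m$. With probability at least*
$$c\,n^{-1/2}\,2^{-k}m^k\,(\lambda e^{1-\lambda})^{n/2},$$
*one can select a vector from each group so that their sum has squared norm at most $\lambda nk$.*

**Proof:** For each selection, the sum divided by $\sqrt k$ is a standard Gaussian vector $X$. Let $Z$ count the selections with $\lambda(n-1)\le\|X\|^2\le\lambda n$. The $\chi^2$ density and Stirling's formula give
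$$\mathbb EZ\ge c\,n^{-1/2}m^k(\lambda e^{1-\lambda})^{n/2}.$$

Let $Y$ correspond to a selection differing from that of $X$ in $j\ge1$ groups. Put $t=j/k$ and $\alpha=1-t$. Given $X$, the vector $Y$ is Gaussian with mean $\alpha X$ and covariance $(1-\alpha^2)I$. Take $\beta=(e^t-1)/(1-\alpha^2)\le e-1$. Then
$$\mathbb E\big[e^{-\beta\|Y\|^2/2}\mid X\big]=\exp\big(-nt/2-\beta\alpha^2e^{-t}\|X\|^2/2\big).$$
If $\|X\|^2\ge\lambda(n-1)$, Markov's inequality yields
$$\Pr(\|Y\|^2\le\lambda n\mid X)\le2\exp\Big(\frac n2\big[\lambda\beta(1-\alpha^2e^{-t})-t\big]\Big). \tag{7.1}$$
A direct calculation gives
$$\frac{\beta(1-\alpha^2e^{-t})}t=\frac{2\cosh t-2}{t^2(2-t)}+\frac{1-e^{-t}}t.$$
The first term on the right has a power series with nonnegative coefficients, and the second equals $\int_0^1e^{-st}\,\mathrm ds$. Their sum is therefore convex on $[0,1]$. Its endpoint values are $3/2$ and $e-1$, so it is at most $e-1$.

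Since $\lambda\le1/e$, the bound (7.1) is at most $2e^{-nt/(2e)}\le2m^{-j}$. At most $\binom kjm^j$ selections differ from a given one in $j$ groups. Hence $\mathbb EZ^2\le2^{k+1}\mathbb EZ$, and the lemma follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

**Theorem 7.2** *Let $n\to\infty$, with $N$ and $M$ depending on $n$. Suppose that*
$$N/n\to\infty,\qquad k_0:=M^{-2/n}\,\frac{n}{2e\log(N/n)}\to\infty,\qquad\liminf M^{1/n}>1.$$
*Then*
$$k^*(n,N,M)=(1+o(1))\,k_0.$$
*Moreover, for fixed $0<\epsilon<1$ and any $M$ prescribed bases, a Gaussian matrix recovers $\lfloor(1-\epsilon)k_0\rfloor$-sparse vectors in all of them with probability tending to one.*

**Proof:** For $k=\lfloor(1\pm\epsilon)k_0\rfloor$, put $u=2kL/n$. The hypotheses give $k=o(n)$ and $\log N=o(n)$, and
$$eu=(1\pm\epsilon+o(1))M^{-2/n},\qquad k\log(N/k)=un/2+o(n). \tag{7.2}$$
Let $G$ be an $n\times N$ matrix of standard Gaussians, with columns $g_j$.

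*Sufficiency.* Take the minus sign. Suppose (3.2) fails for $G$ in the canonical basis. Then there are a set $S$ of size $k$, a vector $v$ with entries $\pm k^{-1/2}$ on $S$ and zero elsewhere, and $x\in\ker G$ such that
$$\langle v,x\rangle=1,\qquad\|x_{S^c}\|_1\le\sqrt k.$$
Fix $S$ and $v$. Let $Q$ project onto the orthogonal complement of $\{Gy:\operatorname{supp}y\subset S,\ y\perp v\}$. This complement almost surely has dimension $d=n-k+1$. Applying $Q$ to $Gx=0$ gives
$$QGv\in\sqrt k\,\operatorname{conv}\{\pm Qg_j:j\notin S\}.$$
Given $Q$, the vectors $QGv$ and $Qg_j$, $j\notin S$, are independent standard Gaussians in its range. By Lemma 4.2 and the Chernoff bound, this event has probability at most $(\lambda e^{1-\lambda})^{d/2}$, where $\lambda=kR^2/d=(1+o(1))u<1$. Since
$$k\log(1/u)=\frac{n}{2L}\,u\log(1/u)=o(n),$$
this bound equals $(ue^{1-u})^{n/2}e^{o(n)}$.

There are $2^k\binom Nk=e^{un/2+o(n)}$ choices of $S$ and $v$. By rotation invariance, the probability of failure in at least one of the $M$ bases is at most
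$$M(eu)^{n/2}e^{o(n)}=(1-\epsilon)^{n/2}e^{o(n)}\longrightarrow0.$$

*Necessity.* Take the plus sign, with $\epsilon$ so small that $\limsup u<1/e$. This is the only use of $\liminf M^{1/n}>1$. Choose $0<\eta<1$ with $(1+\epsilon)(1-\eta)^4>1$, and put
$$\lambda=(1-\eta)^4u,\qquad m=\lfloor N/(2k)\rfloor.$$
By (7.2), $m^k=e^{un/2+o(n)}\le e^{n/(2e)}$ for large $n$. Apply Lemma 7.1 to the first $km$ columns. Since $\lambda\le u$, with probability at least $(e\lambda)^{n/2}e^{-o(n)}$ there is a set $S$ of $k$ of these columns such that $v=k^{-1/2}\mathbf 1_S$ satisfies $\|Gv\|\le\sqrt{\lambda n}$.

Independently, by Lemma 4.1, the convex hull of the remaining columns contains the centered ball of radius $(1-\eta)\sqrt{2L}$ with probability at least $0.9$. When both events occur, $Gv=Gz$ for some $z$ supported outside $S$ with
$$\|z\|_1\le\frac{\sqrt{\lambda n}}{(1-\eta)\sqrt{2L}}=(1-\eta)\sqrt k.$$
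Thus $\ker G$ contains the nonzero vector $x=v-z$, and
$$\|x_S\|_1-\|x_{S^c}\|_1\ge\eta\sqrt k\ge\tfrac\eta2\|x\|. \tag{7.3}$$

Let $q$ be the probability that $\ker G$ contains a nonzero vector satisfying (7.3) for some $S$ of size $k$. We have shown that
$$Mq\ge\big((1+\epsilon)(1-\eta)^4\big)^{n/2}e^{-o(n)}.$$
This grows exponentially, while $nN\log(12\sqrt N/\eta)=e^{o(n)}$. So Lemma 6.3 applies with accuracy $\eta/(4\sqrt N)$.

For the resulting bases and any matrix $\Phi$, some $\ker\Phi\Psi_j$ contains a vector $x'$ with $\|x'-x\|_1\le\eta\|x\|/4$, where $x$ satisfies (7.3). Then $\|x'_S\|_1>\|x'_{S^c}\|_1$, and (3.2) fails. Hence $k^*<k$. Since $\epsilon$ can be arbitrarily small, the theorem follows. □

## 8 Discussion

Theorem 7.2 gives the Donoho-Tanner constant $2e$ a meaning beyond the Gaussian ensemble. For $M=\lceil e^{\gamma n}\rceil$ with any fixed $\gamma>0$, and under the other hypotheses of that theorem, the best sparsity any matrix can guarantee is asymptotic to $e^{-2\gamma}n/(2e\log(N/n))$. For the worst list of bases, seeing the list before designing the matrix gives no first-order advantage. The theorem says nothing about the best matrix for a single basis.

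Our results concern exact measurements. In the proof of Theorem 6.2, the lower bound obtained for $\|\Phi x\|$ on the relevant unit vectors is of order $M^{-1/n}$ when the basis is known. The argument of Section 3 shows that some loss of conditioning is unavoidable once $M$ is superexponential.

Two questions about discrete matrices remain. We have shown that Bernoulli matrices attain the order of $k^*$ in Theorem 7.2, but we have not shown that they attain its constant. For $p<1$, Theorem 6.5 separates them from Gaussian matrices, and it would be interesting to determine their widths for all $N$ and $M$.
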